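# A direct comparison of formulations of the travelling salesman problem

Claude

*Autonomous unpublished manuscript*

Padberg and Sung (1991) showed that the Dantzig–Fulkerson–Johnson relaxation of the asymmetric travelling salesman problem is contained in the projection of the Miller–Tucker–Zemlin relaxation. We prove this by giving a formula for the auxiliary variables and checking one inequality. The proof uses no cones, no duality and no shortest paths. It covers the general model on $n\ge3$ cities, with $t$ tours that each visit at most $p\ge2$ cities other than home, where $\lceil (n-1)/p\rceil\le t\le n-1$. One explicit point shows that the inclusion is proper whenever $t\le n-3$; in the remaining cases equality holds. We also give short self-contained proofs of their comparisons with the single-tour formulations of Claus and, for $n\ge4$, of Fox, Gavish and Graves.

*Key words:* Travelling salesman problem, problem formulations, subtour elimination, projection.

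## Introduction

When the integrality conditions of a formulation are dropped, what remains is a polyhedron. The smaller this polyhedron is, the better is the bound that linear programming delivers. If a formulation $B$ has variables that a formulation $A$ lacks, one first maps its polyhedron into the space of $A$. To prove that $A$ is at least as strong as $B$, one can then describe the image by inequalities and check each of them. Alternatively, one can take a point of $A$ and supply values for the missing variables.

Padberg and Sung (1991) follow the first course. Using a general theorem on affine images of polyhedra, they compare the formulation of the asymmetric travelling salesman problem (TSP) by Dantzig, Fulkerson and Johnson (1954) with three compact ones, and find that none of the three is stronger. Our main subject is their Theorem 3, on the formulation of Miller, Tucker and Zemlin (1960). They find the extreme rays of a cone, deduce a description of the projection by cycle inequalities, and refer to Sung (1988) for the long remainder of the proof.

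The simplest earlier proof of the inclusion known to us is that of Velednitsky (2017), who follows the second course. He puts lengths on the arcs, uses the subtour elimination constraints to exclude negative cycles, and takes the auxiliary variables from shortest-path distances. His note treats a single tour and does not discuss strictness, though the argument adapts to several tours; see also Angulo and Morán (2024, Lemma 9). The step that produces the variables is the theorem that a digraph without negative cycles has a potential; see Schrijver (2003, Chapter 8). For the lengths in question, that theorem is precisely the description of the projection by cycle inequalities.

We remove this step by optimizing over *sets of cities* instead of paths. The auxiliary variables are then maxima of finitely many numbers, so their existence needs no argument. The subtour elimination constraints are applied as they stand, and cycles never appear. From the shortest-path proof we keep one idea, that of extending an optimal object by a single element. To our knowledge the resulting formula (2) is new.

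In Section 1 we state and verify the formula. In Section 2 we deduce Theorem 3 of Padberg and Sung in full. We then complete the comparison by proving their Theorems 5 and 4, using familiar flow arguments. Section 3 contains some concluding remarks.

## 1. A property of weighted digraphs

Let $V=\{1,\dots,n\}$ with $n\ge3$. City 1 is the home city and $W=V-\{1\}$. The vectors $x$, $y$ and $f$ below are indexed by the arcs $(i,j)$, $i\ne j$, of the complete digraph on $V$, and diagonal entries are read as zero. We write $S+j=S\cup\{j\}$, $\bar S=V-S$ and

$$x(S:T)=\sum_{i\in S}\sum_{j\in T}x_{ij}.$$

The sets $S$ and $T$ may overlap, and we omit the braces around a single city.

**Lemma 1.** *Let $p\ge1$ and let $x\ge0$ satisfy*

$$p\,x(S:S)\le(p-1)|S|\qquad\text{for all }S\subseteq W.\tag{1}$$

*For $j\in W$ define*

$$u_j=\max_{S\subseteq W}\ \bigl\{\,p\,x(S:S+j)-(p-1)|S|\,\bigr\}.\tag{2}$$

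*Then*

$$u\ge0\quad\text{and}\quad u_i-u_j+p\,x_{ij}\le p-1\quad\text{for all distinct }i,j\in W.\tag{3}$$

**Proof.** In the maximum defining $u_i$, the empty set gives $0$ and, by (1), every set containing $i$ gives at most $0$. So $u_i\ge0$, and the maximum is attained by some $S$ with $i\notin S$. Using the set $T=S+i$ in the maximum defining $u_j$, we get

$$u_j\ \ge\ p\,x(T:T+j)-(p-1)|T|\ \ge\ p\,x(S:S+i)+p\,x_{ij}-(p-1)(|S|+1)\ =\ u_i+p\,x_{ij}-(p-1).\qquad\square$$

**Remark 1.** Suppose that $x$ is the incidence vector of a tour through all cities and $p\ge n-1$. A set $S\subseteq W-\{j\}$ splits into maximal runs of consecutive cities. In (2), a run of $\ell$ cities contributes $\ell$ if $j$ comes directly after it, and $\ell-p\le0$ otherwise. Hence $u_j$ is the number of cities of $W$ visited before $j$. Formula (2) thus extends the usual numbering of the cities to fractional points.

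## 2. Comparison of four formulations

### 2.1. The Dantzig–Fulkerson–Johnson (DFJ) formulation

The *subtour polytope* $P_S^n$ consists of the vectors $x$ with

$$x\ge0,\qquad x(i:V)=x(V:i)=1\quad\text{for all }i\in V,\tag{4}$$

$$x(S:S)\le|S|-1\quad\text{for all }\emptyset\ne S\subsetneq V.\tag{5}$$

Under (4) we have $x(S:\bar S)=x(\bar S:S)=|S|-x(S:S)$. So (5) says that each of these cuts has value at least 1, and it suffices to require (5) for $S\subseteq W$.

### 2.2. The Miller–Tucker–Zemlin (MTZ) formulation

In the "clover-leaf" model the salesman makes $t$ tours from the home city, and each tour visits at most $p$ other cities. Here $p$ and $t$ are integers with $p\ge2$ and $\lceil(n-1)/p\rceil\le t\le n-1$. Let $Q$ be the set of all $x\ge0$ with

$$x(1:V)=x(V:1)=t,\qquad x(i:V)=x(V:i)=1\quad\text{for all }i\in W.$$

The projection of the MTZ relaxation is

$$P_M=\{x\in Q\mid\text{some }u\in\mathbb R^W\text{ satisfies (3)}\}.$$

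The corresponding DFJ relaxation $P_{S,t}^n$ consists of the $x\in Q$ with

$$x(S:S)\le|S|-\lceil|S|/p\rceil\quad\text{for all }S\subseteq W.\tag{6}$$

These are the constraints (31) of Padberg and Sung, with the rounding taken upward, as it must be if they are to exclude subtours. They hold trivially for $|S|\le1$. For $t=1$ and $p\ge n-1$ we have $P_{S,t}^n=P_S^n$.

**Theorem 1** (Padberg and Sung, Theorem 3). *Let $n\ge3$, $p\ge2$ and $\lceil(n-1)/p\rceil\le t\le n-1$. Then:*

(i) $P_{S,t}^n\subseteq P_M$.

(ii) *Equality holds if $t\ge n-2$.*

(iii) *The inclusion is proper if $t\le n-3$.*

**Proof.** (i) The constraints (6) imply (1), so Lemma 1 applies.

(ii) Put $m=n-1-t$. Every $x\in Q$ has $x(W:W)=m\le1$, while the right-hand side of (6) is at least 1 for $|S|\ge2$. Hence $P_M\subseteq Q=P_{S,t}^n$.

(iii) Now $2\le m\le n-2$. Put

$$x_{i,i+1}=1-1/p,\qquad x_{i+1,i}=1/p\qquad\text{for }i=2,\dots,m+1,$$

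put $x_{ij}=0$ on the other arcs within $W$, and then interchange the values of $x_{32}$ and $x_{34}$.

This matrix on $W\times W$ has total $m$. Its row and column sums are at most 1: this is clear before the interchange, and the only sum that can increase is that of column 2, which becomes $1-1/p$. Setting $x_{i1}=1-x(i:W)$ and $x_{1i}=1-x(W:i)$ for $i\in W$ therefore gives a point of $Q$.

No entry within $W$ exceeds $1-1/p$, so $u=0$ satisfies (3) and $x\in P_M$. But $x$ violates (6). For $p\ge3$, the set $S=\{2,3\}$ has $x(S:S)=2-2/p>1$. For $p=2$, the set $S=\{2,3,4\}$ has $x(S:S)=2>1$. $\square$

### 2.3. The Claus (C) formulation

From here on there is a single tour. Claus (1984) sends one commodity from the home city to each city $k$, using $x$ as the vector of capacities. The projection $P_C$ of his relaxation consists of the $x$ satisfying (4) for which there are vectors $y^k$, $k\in V$, with $0\le y^k\le x$ and

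$$\begin{aligned}
&y^k(1:V)=y^k(V:k)=1,\\
&y^k(i:V)=y^k(V:i)\quad\text{for all }i\in W-\{k\},\\
&y^k(k:V)=0\quad\text{if }k\ne1.
\end{aligned}\tag{7}$$

Padberg and Sung split the home city into a source and a sink, and merge the two again for the comparison. We keep them merged, so $y^1$ is the commodity of their sink, and our $n$ counts the home city.

That such multicommodity models are equivalent to the DFJ-formulation goes back to Wong (1980). The reason is the following case of the max-flow min-cut theorem. For completeness we prove it by the standard device of minimizing the imbalance; compare Schrijver (2003, Chapter 11).

**Lemma 2.** *Let $x\in P_S^n$ and $k\in W$. Put $b_1=1$, $b_k=-1$ and $b_i=0$ otherwise. There is a vector $y$ with $0\le y\le x$ and $y(i:V)-y(V:i)=b_i$ for all $i\in V$. It equals $x$ on the arcs leaving 1 or entering $k$, and it vanishes on the arcs entering 1 or leaving $k$.*

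**Proof.** Write $e_i=y(i:V)-y(V:i)-b_i$, so that $\sum_i e_i=0$. Choose $y$ to minimize $\sum_i e_i^2$ over the compact box $0\le y\le x$.

Suppose that $S=\{i\mid e_i<0\}$ is not empty; necessarily $S\ne V$. Let $i\in S$ and $j\in\bar S$. Raising $y_{ij}$ or lowering $y_{ji}$ by a small $\varepsilon>0$ would change the objective by $2\varepsilon(e_i-e_j)+2\varepsilon^2<0$. Hence $y_{ij}=x_{ij}$ and $y_{ji}=0$. It follows that

$$0>\sum_{i\in S}e_i=x(S:\bar S)-\sum_{i\in S}b_i\ge1-1=0,$$

a contradiction. So all $e_i$ are nonnegative, and therefore zero.

Finally, $1=y(1:V)-y(V:1)\le x(1:V)=1$ forces the stated values on the arcs at city 1. The same argument applies at $k$. $\square$

**Theorem 2** (Padberg and Sung, Theorem 5). *For $n\ge3$ we have $P_C=P_S^n$.*

**Proof.** If $x\in P_S^n$, then $y^1=x$ and the vectors $y^k$, $k\in W$, given by Lemma 2 satisfy (7). Conversely, let $x\in P_C$ and $k\in S\subseteq W$. By (7) the net flow of $y^k$ into $S$ is 1. Hence $x(\bar S:S)\ge1$, which is (5). $\square$

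### 2.4. The Fox–Gavish–Graves (FGG) formulation

Fox, Gavish and Graves (1980) use a variable $z_{ijr}\ge0$ for the arc $(i,j)$ in position $r$ of the tour. Like Padberg and Sung, we keep only the variables that can be nonzero in a tour. Thus $r=1$ on arcs leaving city 1, $r=n$ on arcs entering it, and $2\le r\le n-1$ on arcs within $W$. The constraints are

$$\sum_{i,j,r}z_{ijr}=n,\qquad\sum_{j,r}r\,z_{ijr}-\sum_{j,r}r\,z_{jir}=1\quad\text{for all }i\in W.\tag{8}$$

Let $P_F$ be the image of this polytope under the map $x_{ij}=\sum_r z_{ijr}$.

The proof below adds up the commodities of Section 2.3. This kind of aggregation, and the reading of $\sum_r r\,z_{ijr}$ as a flow, are known; see Langevin, Soumis and Desrosiers (1990) and Gouveia and Voß (1995).

**Theorem 3** (Padberg and Sung, Theorem 4). *For $n\ge4$, $P_S^n$ is a proper subset of $P_F$.*

**Proof.** Let $x\in P_S^n$, take the vectors $y^k$ from Lemma 2, and put $f=nx-\sum_{k\in W}y^k$. Then $f(i:V)-f(V:i)=1$ for every $i\in W$. By the last assertion of Lemma 2, for distinct $i,j\in W$ we have

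$$f_{1j}=x_{1j},\qquad f_{j1}=n\,x_{j1},\qquad 2x_{ij}\le f_{ij}\le(n-1)x_{ij}.$$

The two inequalities hold because $y^i_{ij}=0$, $y^j_{ij}=x_{ij}$, and the other $n-3$ terms lie between $0$ and $x_{ij}$. For distinct $i,j\in W$ set

$$z_{1j1}=x_{1j},\qquad z_{j1n}=x_{j1},\qquad z_{i,j,n-1}=\frac{f_{ij}-2x_{ij}}{n-3},\qquad z_{ij2}=x_{ij}-z_{i,j,n-1},$$

and let all other variables be zero. Then $z\ge0$, and on every arc $\sum_r z_{ijr}=x_{ij}$ and $\sum_r r\,z_{ijr}=f_{ij}$. Hence (8) holds and $x\in P_F$.

For strictness we use a sparser version of a point of Padberg and Sung. Put $z_{i1n}=1/n$ for all $i\in W$, put $z_{232}=z_{322}=(n^2-n+1)/(2n)$, and let the rest be zero. This vector satisfies (8). Its image has $x(1:V)=0$ and so violates (4). $\square$

## 3. Conclusions

None of the three comparisons requires a linear description of the image polyhedron. For the MTZ-formulation the whole of the inclusion is Lemma 1, whose proof uses only $x\ge0$, the inequalities (1) and the definition of a maximum. This lemma is where we claim a simplification over earlier proofs. Sections 2.3 and 2.4 assemble known ideas so that the comparison is complete.

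Formula (2) is intended for proof rather than for computation, where shortest paths remain the natural method. We have not rederived the transformation theorem of Padberg and Sung, their inequality descriptions of $P_M$ and $P_F$, or their results on symmetrization, and none of these is used above.
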